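# Plain Subsampling Robustly Learns VC Classes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Montasser's thesis (2023) states that every class of finite VC dimension is adversarially robustly learnable. We give a one-page proof whose only learning-theoretic ingredient is the Sauer–Shelah lemma. The learner is the majority vote of the robust empirical risk minimizers of all subsamples containing one third of the data. The proof gives the optimal sample complexity, first obtained by Montasser (2026) and by Hanneke and Shaeiri (2026). Both of those proofs aggregate predictors over prefixes of the sample, and both invoke a general theorem that turns leave-one-out bounds into high-probability bounds. We show that when the subsample size is held fixed, Jensen's inequality replaces both steps.

## 1 Introduction

A predictor is adversarially robust if it stays correct when its test input is perturbed. Let $\mathcal X$ be an instance space, let $\mathcal Y=\{\pm1\}$, and let $\mathcal U(x)\subseteq\mathcal X$ be the nonempty set of perturbations allowed at $x$. From an i.i.d. sample of a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, we wish to find a predictor with small *robust risk*

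$$\mathrm R_{\mathcal U}(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):\ h(z)\ne y\big].$$

Robust empirical risk minimization (RERM) over a class $\mathcal H$ can fail at this task even when $\mathcal H$ has VC dimension one. Nevertheless, Montasser (2023, Theorem 3.4), in a chapter based on Montasser, Hanneke, and Srebro (2019), shows that an improper learner always succeeds. If $\mathcal H$ has VC dimension $d$ and dual VC dimension $d^*$, then for every $\mathcal U$ and all $\varepsilon,\delta\in(0,1/2)$ the realizable sample complexity satisfies

$$\mathcal M^{\rm re}_{\varepsilon,\delta}(\mathcal H,\mathcal U)=O\left(\frac{dd^*}{\varepsilon}\log\frac{dd^*}{\varepsilon}+\frac1\varepsilon\log\frac1\delta\right).\tag{1.1}$$

In this paper we ask:

*How little is needed to prove that VC classes are robustly learnable?*

### 1.1 Main Results

- The majority vote of RERM over all $k$-element subsamples of $3k$ examples has robust risk at most $(60d+4\ln(1/\delta))/k$, with probability at least $1-\delta$ (Theorem 3.1). This implies (1.1), and removes both $d^*$ and the logarithm in its first term.
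- The same vote, with a threshold chosen on held-out data, attains the optimal agnostic sample complexity (Theorem 3.4 below). The realizable proof does not depend on this part.

These rates are known. Our contribution is the simpler proof. To our knowledge, it is also the first to show that bagging attains them under the robust loss, with high probability, without aggregation over prefixes.

### 1.2 Related Work

**Earlier proofs.** The proof of (1.1) builds a sample compression scheme. Montasser (2026) and, independently, Hanneke and Shaeiri (2026) improved the bound to $O((d+\log(1/\delta))/\varepsilon)$, which is optimal in the worst case over $\mathcal U$. Both analyze bagging (Breiman, 1996) through its leave-one-out error, which by itself controls only the expected risk.

To obtain the additive $\log(1/\delta)$ term, which (1.1) also requires, both modify the learner and apply Theorem 2.1 of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023). That theorem bounds the average risk of predictors trained on prefixes of the sample. It rests on two martingale concentration bounds, one forward and one backward in time.

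| Proof | Learner | Ingredients |
|---|---|---|
| Montasser (2023) | Boosted and sparsified vote on an inflated, discretized sample | Primal and dual VC bounds, Sauer–Shelah, boosting, compression bound |
| Montasser (2026) | Vote over bootstraps of random prefixes | Second-moment bound for consistent learners, leave-one-out bound, prefix theorem, averaging of margins |
| Hanneke and Shaeiri (2026) | Vote over prefixes of votes over subsets | Sauer–Shelah, leave-one-out bound, prefix theorem |
| This paper | Vote over subsets of one size | Sauer–Shelah, leave-one-out bound, one exponential moment |

**What is borrowed.** The closest work is that of Hanneke and Shaeiri (2026), and our Lemma 3.3 is a variant of their leave-one-out lemma. As they do, we fix one perturbation for each example and use the fact that an RERM's error pattern avoids its own training set. We replace their two counting steps by one use of Jensen's inequality, close in spirit to an entropy argument they sketch. The truncated loss and the held-out threshold both appear in their agnostic analysis.

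The sum over prefixes in our analysis comes from online-to-batch conversion (Littlestone, 1989; Aden-Ali et al., 2023). Averaging over permutations inside an exponential is the device of Hoeffding (1963) for U-statistics. Voting over subsamples of one size is called subagging (Bühlmann and Yu, 2002). For the standard loss, Larsen (2023) proved that bagging is optimal.

**What is new.** When the subsample size is fixed, the vote on the full sample *equals* the average, over all orderings of the sample, of the vote on a prefix. Prefixes can therefore be removed from the learner. Moreover, we need only the mean of the prefix losses over a random ordering, and not their concentration, so the backward martingale is removed from the analysis.

## 2 Preliminaries

Fix $\mathcal U$ and a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ of VC dimension $d<\infty$. As in Montasser (2023), we assume that the quantities below are measurable.

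Write $\hat{\mathrm R}_{\mathcal U}(h;T)$ for the robust risk under the empirical distribution of a sample $T$. A distribution or a sample is *robustly realizable* if some $h\in\mathcal H$ has zero robust risk on it. Let $\mathcal M^{\rm ag}_{\varepsilon,\delta}(\mathcal H,\mathcal U)$ be the least sample size at which some learner, for every $\mathcal D$, has robust risk at most $\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)+\varepsilon$ with probability at least $1-\delta$. Restricting to robustly realizable $\mathcal D$ defines $\mathcal M^{\rm re}_{\varepsilon,\delta}(\mathcal H,\mathcal U)$.

Fix any deterministic rule $\mathsf{RERM}(T)\in\operatorname{argmin}_{h\in\mathcal H}\hat{\mathrm R}_{\mathcal U}(h;T)$ that ignores the order of $T$. We write $T_I$ for the subsample at the positions in $I$, $T_{-i}$ for the sample with position $i$ deleted, and $T_{<t}$ for the first $t-1$ examples. Also, $[t]=\{1,\dots,t\}$ and $(u)_+=\max\{u,0\}$.

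The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that $\mathcal H$ labels any $b\ge0$ points, distinct or not, in at most $\sum_{j\le d}\binom bj$ ways. We use it in the form

$$\sum_{j\le d}\binom bj\le 20^d\Big(1+\frac1{20}\Big)^b\le e^{3d+b/20}.\tag{2.1}$$

## 3 A Vote over Subsamples is Sufficient for Robust Learnability

### 3.1 The Realizable Setting

Given a sample $S$ of size $3k$, the learner outputs

$$\hat h=\mathrm{MAJ}\big(\mathsf{RERM}(S_I):\ I\subseteq[3k],\ |I|=k\big),$$

with ties broken arbitrarily.

**Theorem 3.1.** *For any $\mathcal H$ and $\mathcal U$, any robustly realizable $\mathcal D$, any $k\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathcal D^{3k}$,*

$$\mathrm R_{\mathcal U}(\hat h;\mathcal D)\le\frac{60d+4\ln(1/\delta)}{k}.$$

**Corollary 3.2.** *For any $\mathcal H$ and $\mathcal U$, and all $\varepsilon,\delta\in(0,1/2)$,*

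$$\mathcal M^{\rm re}_{\varepsilon,\delta}(\mathcal H,\mathcal U)\le3\left\lceil\frac{60d+4\ln(1/\delta)}{\varepsilon}\right\rceil.$$

This contains (1.1). If $d\ge2$, then $\mathcal H$ has a nonconstant member, so $d^*\ge1$ and $d\le dd^*\log(dd^*/\varepsilon)$. If $d\le1$, the term $d/\varepsilon$ is absorbed by $\log(1/\delta)/\varepsilon$.

**High-level strategy.** We measure the vote by a convex loss. For a sample $T$ of size at least $k$, and a uniformly random set $I$ of $k$ positions in $T$, define

$$p_T(z,y)=\Pr_I\big[\mathsf{RERM}(T_I)(z)\ne y\big],$$

$$\ell_T(x,y)=\max_{z\in\mathcal U(x)}\Big(p_T(z,y)-\frac14\Big)_+,\qquad L_T=\mathop{\mathbb E}_{(x,y)\sim\mathcal D}\ell_T(x,y).$$

The subsample size is $k$ whatever the size of $T$. The maximum is attained because $p_T$ takes finitely many values. None of these quantities depends on the order of $T$, and $0\le\ell_T\le3/4$.

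If $\hat h(z)\ne y$ for some $z\in\mathcal U(x)$, then $p_S(z,y)\ge1/2$, so $\ell_S(x,y)\ge1/4$. Hence

$$\mathrm R_{\mathcal U}(\hat h;\mathcal D)\le4L_S.\tag{3.1}$$

We first bound the leave-one-out loss, and then bound $L_S$ by averaging over orderings.

**Lemma 3.3.** *Let $T=((x_i,y_i))_{i=1}^t$ be robustly realizable, with $2k<t\le3k$. Then*

$$\sum_{i=1}^t\ell_{T_{-i}}(x_i,y_i)\le15d.$$

*Proof.* Let $B$ index the nonzero terms. For each $i\in B$, fix $z_i\in\mathcal U(x_i)$ attaining the maximum in $\ell_{T_{-i}}(x_i,y_i)$. Draw a uniform $k$-subset $I\subseteq[t]$, and let

$$A=\{i\in B:\ \mathsf{RERM}(T_I)(z_i)\ne y_i\}.$$

Since $\Pr[i\notin I]\ge1/2$, we have $p_{T_{-i}}(z_i,y_i)=\Pr[i\in A\mid i\notin I]\le2\Pr[i\in A]$. The sum in the lemma is therefore at most $2\,\mathbb E|A|-|B|/4$.

By realizability, $\mathsf{RERM}(T_I)$ is correct at $z_i$ for every $i\in I\cap B$, so $A$ is disjoint from $I$. Thus, for each fixed $a\subseteq B$,

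$$\Pr[A=a]\le\Pr[I\cap a=\emptyset]\le(1-k/t)^{|a|}\le(2/3)^{|a|}\le e^{-2|a|/5}.$$

Each possible value of $A$ therefore contributes at most $1$ to $\mathbb E\,e^{2|A|/5}$. These values are determined by labelings of the fixed points $(z_i)_{i\in B}$ by $\mathcal H$. Jensen's inequality and (2.1) give

$$e^{2\mathbb E|A|/5}\le\mathbb E\,e^{2|A|/5}\le e^{3d+|B|/20}.$$

Taking logarithms yields $2\,\mathbb E|A|-|B|/4\le15d$. $\square$

*Proof of Theorem 3.1.* For an ordered sample $S=(s_1,\dots,s_{3k})$, let

$$W(S)=\sum_{t=2k+1}^{3k}\Big(L_{S_{<t}}-2\ell_{S_{<t}}(s_t)\Big).$$

We have $e^{-2u}\le1-u$ on $[0,3/4]$, by convexity and a check of the endpoints. So for $S\sim\mathcal D^{3k}$, conditionally on $S_{<t}$, the exponential of the term indexed by $t$ has mean at most $e^{L}(1-L)\le1$, where $L=L_{S_{<t}}$. Integrating out $s_{3k},\dots,s_{2k+1}$ in turn gives

$$\mathbb E\,e^{W(S)}\le1.\tag{3.2}$$

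Almost surely $S$ is robustly realizable. Fix such an $S$, let $S'$ be its reordering by a uniformly random permutation $\pi$, and let $2k<t\le3k$.

1. Given which positions of $S$ fill the first $t$ places of $S'$, each is equally likely to be in place $t$. By Lemma 3.3,
$$\mathbb E_\pi\,\ell_{S'_{<t}}(s'_t)\le\frac{15d}{t}\le\frac{15d}{2k}.$$

2. A uniform $k$-subset of a uniform $(t-1)$-subset of $[3k]$ is a uniform $k$-subset of $[3k]$. Hence $\mathbb E_\pi\,p_{S'_{<t}}=p_S$ pointwise. Since $\ell_T(x,y)$ is a maximum of convex functions of $p_T$,
$$\mathbb E_\pi\,L_{S'_{<t}}\ge L_S.$$

Summing over the $k$ values of $t$ gives $\mathbb E_\pi W(S')\ge kL_S-15d$. When $S\sim\mathcal D^{3k}$, we also have $S'\sim\mathcal D^{3k}$. So Jensen's inequality and (3.2) give

$$\mathbb E_S\,e^{kL_S-15d}\le\mathbb E_S\,\mathbb E_\pi\,e^{W(S')}\le1.$$

By Markov's inequality, $kL_S\le15d+\ln(1/\delta)$ with probability at least $1-\delta$. Now apply (3.1). $\square$

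### 3.2 The Agnostic Setting

The proof of the main theorem is complete. The same averaging also proves its agnostic companion (Montasser, 2023, Theorem 3.6), in the following stronger form due to Hanneke and Shaeiri (2026).

**Theorem 3.4.** *For any $\mathcal H$ and $\mathcal U$, and all $\varepsilon,\delta\in(0,1/2)$,*

$$\mathcal M^{\rm ag}_{\varepsilon,\delta}(\mathcal H,\mathcal U)=O\left(\frac{d+\log(1/\delta)}{\varepsilon^2}\right).$$

Here we use three classical facts.

- **Rademacher bound** (Dudley, 1978; see Vershynin, 2018, Section 8.3). There is a universal constant $C$ such that, for any $((z_i,y_i))_{i=1}^k$ and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_{i=1}^k\sigma_i\mathbb 1[h(z_i)\ne y_i]\le C\sqrt{d/k}.$$
- **Hoeffding's lemma** (Hoeffding, 1963). If $V\in[-1,1]$, then $\mathbb E\,e^{\lambda(\mathbb EV-V)}\le e^{\lambda^2/2}$ for all real $\lambda$.
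- **DKW inequality** (Massart, 1990). The empirical distribution function of $k$ i.i.d. real variables is uniformly within $\gamma$ of the true one, with probability at least $1-2e^{-2k\gamma^2}$.

*Proof of Theorem 3.4.* Draw $S\sim\mathcal D^{3k}$, and let $v(z)=p_S(z,-1)$ be the fraction of votes for $+1$ at $z$. For $\tau\in[0,1)$, let $f_\tau(z)=+1$ exactly when $v(z)>\tau$. The learner outputs an $f_\tau$ of least empirical robust risk on $k$ fresh examples.

For the analysis, fix $h^*\in\mathcal H$ whose robust risk is within $\varepsilon/2$ of the infimum, and set

$$g_T(x,y)=\max_{z\in\mathcal U(x)}p_T(z,y)-\max_{z\in\mathcal U(x)}\mathbb 1[h^*(z)\ne y]\in[-1,1],\qquad G_T=\mathbb E_{\mathcal D}\,g_T.$$

**Leave-one-out loss.** Let $T=((x_i,y_i))_{i=1}^t$ be any sample with $2k<t\le3k$. Let $z_i\in\mathcal U(x_i)$ maximize $p_{T_{-i}}(\cdot,y_i)$. Draw distinct indices $i_1,\dots,i_k,j_1,\dots,j_k$ uniformly from $[t]$, and put $I=\{i_1,\dots,i_k\}$ and $J=\{j_1,\dots,j_k\}$. Write $h_I=\mathsf{RERM}(T_I)$ and $e_I(h)=\frac1k\sum_{i\in I}\mathbb 1[h(z_i)\ne y_i]$, and define $e_J$ likewise.

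Given $j_r=i$, the set $I$ is a uniform $k$-subset of $[t]\setminus\{i\}$. Hence $\mathbb E\,e_J(h_I)=\frac1t\sum_ip_{T_{-i}}(z_i,y_i)$. Also,

$$e_I(h_I)\le\hat{\mathrm R}_{\mathcal U}(h_I;T_I)\le\hat{\mathrm R}_{\mathcal U}(h^*;T_I),$$

and the right side has mean $\hat{\mathrm R}_{\mathcal U}(h^*;T)$. Therefore

$$\frac1t\sum_{i=1}^tg_{T_{-i}}(x_i,y_i)\le\mathbb E\sup_{h\in\mathcal H}\big(e_J(h)-e_I(h)\big)\le2C\sqrt{d/k}.\tag{3.3}$$

For the last inequality, swap each pair $(i_r,j_r)$ independently with probability $1/2$. This preserves the law of the indices and introduces uniform signs, so the Rademacher bound applies to each half.

**Averaging over orderings.** Let $\lambda=\sqrt{2\ln(2/\delta)/k}$, and now take

$$W(S)=\lambda\sum_{t=2k+1}^{3k}\big(G_{S_{<t}}-g_{S_{<t}}(s_t)\big).$$

Applying Hoeffding's lemma conditionally to each term gives $\mathbb E\,e^{W(S)}\le e^{k\lambda^2/2}$. Since $g_T$ is convex in $p_T$, steps 1 and 2 of the previous proof apply, with (3.3) in place of Lemma 3.3. They give $\mathbb E_\pi W(S')\ge\lambda k\big(G_S-2C\sqrt{d/k}\big)$. By Jensen's and Markov's inequalities,

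$$\Pr\Big[G_S>2C\sqrt{d/k}+\lambda\Big]\le e^{-k\lambda^2/2}=\delta/2.$$

**Choosing the threshold.** Define

$$u(x,+1)=\min_{z\in\mathcal U(x)}v(z),\qquad u(x,-1)=2+\max_{z\in\mathcal U(x)}v(z).$$

Then $f_\tau$ is robustly correct on $(x,y)$ exactly when $u(x,y)\in(\tau,\tau+2]$. The thresholds $\tau\in[0,1)$ for which this fails have total length $\max_{z\in\mathcal U(x)}p_S(z,y)$. Thus

$$\int_0^1\mathrm R_{\mathcal U}(f_\tau;\mathcal D)\,d\tau=\mathrm R_{\mathcal U}(h^*;\mathcal D)+G_S.$$

Condition on $S$, and apply the DKW inequality to $u$ on the fresh examples, with $\gamma=\sqrt{\ln(4/\delta)/(2k)}$. With probability at least $1-\delta/2$, the empirical robust risk of every $f_\tau$ is within $2\gamma$ of its robust risk.

So with probability at least $1-\delta$, the output has robust risk at most

$$\mathrm R_{\mathcal U}(h^*;\mathcal D)+2C\sqrt{d/k}+\lambda+4\gamma.$$

The last three terms sum to at most $\varepsilon/2$ for a suitable $k=O((d+\log(1/\delta))/\varepsilon^2)$. $\square$

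## 4 Discussion and Open Directions

**Number of voters.** The learner of Theorem 3.1 calls RERM $\binom{3k}{k}$ times. As in the earlier proofs, the vote can be sparsified by the method of Moran and Yehudayoff (2016). By uniform convergence over the dual class (Vapnik and Chervonenkis, 1971), $O(d^*+\log(1/\delta))$ independent random subsamples approximate $p_S$ within $1/8$ everywhere, with probability at least $1-\delta$. A robust mistake of this smaller vote forces $\ell_S(x,y)\ge1/8$, so its robust risk is at most $8L_S$. This matches the number of calls in Montasser (2026), who also shows that $\Omega(d^*)$ calls are necessary in general.

**Standard PAC learning.** With $\mathcal U(x)=\{x\}$, Section 3.1 is a short proof of the optimal PAC bound of Hanneke (2016). It also shows that subagging any consistent learner over $\mathcal H$ that ignores sample order attains this bound.

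**Other losses.** Beyond the leave-one-out bound, the averaging step uses only that the loss is bounded and convex in the vote. It would be interesting to know in which other problems it can replace aggregation over prefixes.
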